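# Gaussian Probability of Maximality without Independence: Almost-Linear Entropy Search and Tight Bounds at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

LITE estimates the probability of maximality (PoM) of an $n$-dimensional Gaussian vector in almost-linear time by discarding all correlations. We study when this bias can be avoided. The covariance is arbitrary and is read entry by entry, arithmetic is exact, and $\epsilon,\delta>0$ are fixed. In expected time $O(n^{1+\delta})$ we obtain:

- any one PoM to relative error $\epsilon$, outside a set of actions of total PoM $\epsilon$;
- the PoM entropy to within $\epsilon\log n$;
- all $n$ Entropy Search scores to within $\epsilon$ nats, if the signal-to-noise ratio is bounded.

In contrast, the PoM vector itself requires $\Omega(n^2)$ covariance entries at total variation error $1/10$. A nearly recall-optimal set of $k$ actions, for $1000\le k\le n/1000$, requires $\Omega(nk)$ entries. We match both bounds up to a factor $n^\delta$. The constants are very large, so these results locate the limits of PoM estimation and do not give a practical method.

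## 1 INTRODUCTION

A Gaussian belief over the rewards of $n$ actions induces a distribution over which action is best, the *probability of maximality* (PoM). Its entries are the likelihoods of probit choice models, and its largest entries form the best shortlist in a screening campaign. Entropy Search (Hennig and Schuler 2012) selects the experiment that most reduces its entropy.

Menet et al. (2025) introduced LITE, which estimates PoM in almost-linear time from means and variances alone. The resulting bias can be as large as possible. As an example, take unit variances and means $x/n^2$ for $x=1,\dots,n$. The PoM entropy is $\log n-o(1)$ if the rewards are independent, and $0$ if they are perfectly correlated.

To justify this bias, their Appendix B shows that an *unbiased* estimator must read $\Omega(n^2)$ covariance entries, and concludes that almost-linear time requires ignoring dependence. That argument leaves room for estimators with arbitrarily small error. Standard methods for general covariances do not use this room. They factor the matrix (Genz 1992) or multiply by it (Pleiss et al. 2020). The linear-time method of Cotton (2026) needs factor, block or hierarchical structure.

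For fixed accuracy and arbitrary covariance, we make the following contributions:

- We construct *PoM coins*. The coin of action $x$ succeeds with probability close to its PoM, with small total error over all actions. On success it describes the rewards *conditionally on $x$ being best*. A toss costs $O(n^\delta)$ on average over actions.
- We use the coins to evaluate typical PoMs, the normalized PoM entropy and, at bounded signal-to-noise ratio, the entire Entropy Search objective in almost-linear time.
- We prove lower bounds for recall and for the full PoM vector that also hold for biased estimators, and we match them.

| Task | Error | Expected time | Entries required |
|---|---|---|---|
| One PoM, outside a set of mass $\epsilon$ | relative $\epsilon$ | $O(n^{1+\delta})$ | |
| PoM entropy | $\epsilon\log n$ | $O(n^{1+\delta})$ | |
| All Entropy Search scores (bounded SNR) | $\epsilon$ nats | $O(n^{1+\delta})$ | |
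| Best $k$-set, $1000\le k\le n/1000$ | recall $\epsilon\le1/5$ | $O(kn^{1+\delta})$ | $\Omega(nk)$ |
| PoM vector | TV $\epsilon\le 1/10$ | $O(n^{2+\delta})$ | $\Omega(n^2)$ |

## 2 PRELIMINARIES

Let $F\sim\mathcal N(\mu,\Sigma)$ be indexed by $\mathcal X=\{1,\dots,n\}$. Let $X^*$ be its first maximizer and $p_x:=\mathbb P[X^*=x]$. The *recall* of $E\subseteq\mathcal X$ is $\sum_{x\in E}p_x$. We assume nothing about the rank, sparsity or conditioning of $\Sigma$.

**Assumption 1.** *Reading an entry of $\mu$ or $\Sigma$ takes unit time. So do exact real arithmetic, square roots, logarithms, the standard Gaussian CDF $\Phi$, and drawing a uniform or Gaussian number.*

An experiment at $z$ returns $Y_z$, which is $F_z$ plus independent Gaussian noise of known variance. Its Entropy Search score is the expected entropy reduction $I(X^*;Y_z)$. Only our result on these scores needs the next assumption.

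**Assumption 2.** *The noise variance at $z$ is at least $\nu\Sigma_{zz}$ for a fixed $\nu>0$.*

Hidden constants depend on $\epsilon$, $\delta$ and $\nu$ only.

## 3 ALMOST-LINEAR TIME POM ESTIMATION UNDER DEPENDENCE

We never draw all of $F$. Instead we *reveal* a few linear combinations of its entries, drawing each from its law given the earlier ones. The record of these values is a *transcript*. Two reductions then alternate. All proofs are in Appendix B.

**First step.** The event $X^*=x$ is usually rare. We show that, for a typical winner, a small power of $n$ revealed values raises its conditional probability to a *constant*. Constant additive accuracy is therefore enough to recognize winners. We test $x$ against growing blocks of competitors and discard it once it is unlikely to beat them.

**Informal Proposition 1** (formalized in Proposition 1). *Suppose that Gaussian probabilities of polyhedra with up to $m$ constraints can be estimated to constant additive accuracy in almost-linear time. Then $n$ actions can be filtered down to $O(\lceil n/m\rceil)$ in almost-linear time, losing the winner with small probability.*

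**Second step.** To estimate the probability that no constraint is violated, we subtract the contribution of the worst violator, which the filter proposes. Constraints correlated with its transcript form a smaller problem. The other constraints are expanded again in the same way. A Gaussian correlation inequality shows that this alternating expansion can stop at constant depth.

**Informal Proposition 2** (formalized in Proposition 2). *An almost-linear-time estimator for polyhedra with $m$ constraints gives one for about $mn^\delta$ constraints, at any constant additive accuracy.*

Repeating both steps $1/\delta$ times gives the coins. Below, $\|\cdot\|_1$ is the total variation norm of a signed measure, and $\bot$ denotes failure.

**Proposition 3 (PoM coins).** *Fix $\epsilon,\delta>0$. Under Assumption 1 there are randomized procedures $\mathrm{Coin}(x)$, each returning $\bot$ or a transcript $c_x$, such that*
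$$\sum_{x}\ \sup_{\ell}\Big\|\,\mathbb P[X^*=x,\ \ell(F)\in\cdot\,]-\mathbb E\big[\mathbf 1_{c_x\ne\bot}\,\mathbb P[\ell(F)\in\cdot\mid c_x]\big]\Big\|_1\le\epsilon. \tag{1}$$
*The supremum is over linear functionals. The expected running times of the $n$ coins sum to $O(n^{1+\delta})$. Given $c_x$, the conditional mean and variance of any $F_z$ can be computed in time $O(n^\delta)$.*

### 3.1 Likelihoods, Entropy and Entropy Search

The coin of $x$ must be tossed about $1/p_x$ times before it succeeds, but $x$ is the winner only with probability $p_x$. These factors cancel. We can therefore afford to revisit the *same* typical winner many times.

**Proposition 4.** *Fix $\epsilon,\delta>0$. Under Assumption 1, each of the following can be computed in expected time $O(n^{1+\delta})$, with success probability at least $1-\epsilon$.*

*(a) The value $p_x$ to relative error $\epsilon$, for any given $x$ outside a set of total PoM at most $\epsilon$. This set depends on the instance.*

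*(b) The entropy $H[X^*]$ to within $\epsilon\log n$.*

*(c) Under Assumption 2, all $n$ scores $I(X^*;Y_z)$ simultaneously, each to within $\epsilon$.*

### 3.2 The Cost of Recall

**Proposition 5.**

*(a) Fix $\epsilon,\delta>0$. Under Assumption 1, a $k$-set with recall within $\epsilon$ of optimal can be found in expected time $O(kn^{1+\delta})$. The vector $p$ can be estimated to TV distance $\epsilon$ in expected time $O(n^{2+\delta})$. Both succeed with probability at least $1-\epsilon$.*

*(b) Let $1000\le k\le n/1000$. For every randomized algorithm reading at most $nk/10^4$ entries, there is an instance on which its $k$-set misses the optimal recall by more than $1/5$ with probability at least $4/5$. The instance has zero means, unit variances and nonnegative correlations. Hence estimating $p$ to TV distance $1/10$ requires $\Omega(n^2)$ entries.*

Thus one can find an experiment that reduces the entropy of $p$ nearly optimally, in the additive sense, while reading far too little of $\Sigma$ to learn $p$.

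## 4 LANDSCAPE OF RELATED METHODS

**Entropy Search.** Writing the score through the law of $Y_z$ given $X^*$ is due to Hernández-Lobato et al. (2014), who approximate that law by expectation propagation. The coins approximate it with a guarantee.

**Gaussian maxima.** Our structural lemmas build on the hypercontractive approach to superconcentration (Chatterjee 2008), with a trace bound in the style of Arora et al. (2010). Combining Ehrhard's inequality with a variance bound is due to Paouris and Valettas (2018). The dilation derivative in Lemma 2 is, up to normalization, the total convex influence of De et al. (2021), who prove a Friedgut-type theorem for symmetric convex sets. We need to handle asymmetric cells of polynomially small probability.

**Algorithmic ingredients.** Early rejection follows Karp et al. (1989), and counting local winners resembles declumping in Poisson approximation (Arratia et al. 1989). Our revealing rule is a variant of randomly pivoted Cholesky (Chen et al. 2025). Stopping at a random round comes from correlation rounding (Raghavendra and Tan 2012). Convergence rests on the extension of Royen's (2014) correlation inequality by Nakamura and Tsuji (2025).

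**Lower bounds.** Fernandez et al. (2019) hide an outlier among $k$ clusters to prove a kernel query bound for $k$-means. Proposition 5(b) adapts this type of instance to PoM.

## 5 FUTURE WORK

**Accuracy.** Our constants grow as iterated exponentials. The results do not cover the shrinking tolerance $\epsilon\in\Theta(1/n)$ used by Menet et al. (2025). We do not know whether a polynomial dependence on $1/\epsilon$ is possible.

**Atypical actions.** We also leave open whether the exceptional set in Proposition 4(a), or the factor $\log n$ in Proposition 4(b), can be removed.

## 6 CONCLUSION

At constant accuracy, dependence makes the full PoM vector quadratically expensive, and a shortlist costs about $n$ entries per member. Typical likelihoods, normalized entropy and noisy Entropy Search remain computable in almost-linear time.

---

## A PROCEDURES

### A.1 Conventions

Let $1/\delta\ge2$ be an integer and $\beta:=\delta^2/100$. Choose $N\ge n$ with $N=O(n)$ such that all powers of $N$ used as counts are integers. Put
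$$L:=\log N,\qquad B:=N^{\beta^2},\qquad r_0:=B^{1/18},\qquad r:=N^{3\beta}.$$
Constants $C$ depend only on $\delta$ and accuracy parameters, and $o(1)$ terms are uniform over inputs. We take $N$ large. For bounded $n$, revealing all of $F$ gives exact coins.

Write $F$ as an affine image of a standard Gaussian vector $g\in\mathbb R^d$, with law $\gamma$. This representation is used only in the analysis. A *variable* is an affine function of $g$. A *polyhedron* is a finite intersection of open or closed half-spaces, its *constraints*.

A *probe* reveals finitely many variables, choosing each from the earlier values and its own randomness. Its transcript $c$ includes that randomness. Given $c$, the unrevealed part of $g$ is again standard Gaussian. We call this conditional model a *state*. The *innovation* of a revealed, non-deterministic variable is its conditionally standardized value.

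The algorithm *simulates* a probe by drawing independent $\mathcal N(0,1)$ innovations. This gives the same transcript law as running the probe on an actual sample $g$.

A *step* is an arithmetic operation, a reveal, or the computation of one conditional mean or covariance. We write $\mathrm{Orth}(m,\alpha)$ for the following statement:

> For every constant accuracy, the probability of any polyhedron with $n'\le m$ constraints, in any state, can be estimated in $O(n'N^\alpha)$ expected steps with failure probability at most $N^{-10}$.

Consider variables $\ell_z=\mu_z+\langle a_z,g\rangle$ in some state, with $|a_z|\le1$. Let $M$ be their maximum, $Z$ their first maximizer, and $M_T$ their maximum over $T$, with $M_\emptyset=-\infty$. For a subspace $V$, define
$$\mathrm{Near}_\rho(V):=\{z:|P_Va_z|>\rho^{-2}\}.$$
The state is *$(\rho,\eta)$-spread* if $\mathbb P[Z\in\mathrm{Near}_\rho(V)]\le\eta$ whenever $\dim V\le\rho$.

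A *list with loss $\eta$* contains each $z$ independently with some probability $q_z$, where $\sum_z(\mathbb P[Z=z]-q_z)_+\le\eta$.

### A.2 Three Probes

**Spread$(\rho)$.** Draw $t$ uniformly from $\{0,\dots,\rho^{18}-1\}$. Repeat $t$ times: draw a fresh list for the current state and reveal its variables. If $\lambda$ is our bound on the mean length, ignore any list longer than $2\lambda+L^2$. Each list is ignored with probability at most $e^{-L^2/3}$.

**Test$(P)$.** Here $P$ is a rule assigning a polyhedron $P(c)$ to each transcript. One *round* writes the non-deterministic constraints of the current $P(c)$ as $\ell_z\le0$ with unit conditional variances, and applies Spread$(r_0)$ to them.

Perform $J$ rounds, with $J$ uniform on $\{0,\dots,\lceil L^2\rceil-1\}$. Then estimate $\mathbb P[P(c)\mid c]$ to within $t/2$, and pass if the estimate is at least $3t/2$. The threshold $t>0$ and the loss of the lists are constants supplied by Lemma 4.

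**Filter$_i(x)$.** The input is a family of variables and an index $x$. For $j=1,\dots,i$, cut the family into consecutive blocks of size $B^j$ and apply Test to the polyhedron "$x$ is the first maximizer of its block". Reject at the first failure. Filter$_0$ always accepts.

A list needed in stage $j$ is obtained by simulating Filter$_{\max(j-1/\beta,\,0)}$ independently for each variable being spread, and collecting the accepted indices.

## B PROOFS

### B.1 Cited Results

- **(T1)** If $M$ is the maximum of $n'$ jointly Gaussian variables of unit variance, then $\mathbb P[u<M\le u+s]\le s(\sqrt{2\log n'}+2)$ (Nazarov's inequality; see Chernozhukov et al. 2017).
- **(T2)** For a convex function $M$ and a convex set $A$, the map $u\mapsto\gamma(A\cap\{M\le u\})$ is log-concave (Prékopa 1973), and $u\mapsto\Phi^{-1}(\gamma\{M\le u\})$ is concave (Ehrhard 1983).
- **(T3)** A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb 1976).
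- **(T4)** The Gaussian noise operator with correlation $\varrho\in[0,1]$ satisfies $\langle\mathbf 1_A,\mathcal U_\varrho\mathbf 1_A\rangle\le\gamma(A)^{2/(1+\varrho)}$ (Nelson 1973).
- **(T5)** If $f_1,f_2\in L^1(\gamma)$ are log-concave and $\int xf_i\,d\gamma=0$, then $\int f_1f_2\,d\gamma\ge\int f_1\,d\gamma\int f_2\,d\gamma$ (Nakamura and Tsuji 2025, Theorem 2.4 and Lemma 2.6, combined as in their Section 2.2).

### B.2 Propositions

**Proposition 1.** *Assume $\mathrm{Orth}(m,\alpha)$ with $m=B^I\le N$. For every constant $\epsilon>0$ and every $i\le I$, Filter$_i$ can be tuned so that, on any family of at most $n'\le N$ variables:*

1. *when run on $g$, the filter of the first maximizer rejects with probability at most $\epsilon$;*
2. *the acceptance probabilities sum to at most $C\lceil n'/B^i\rceil$;*
3. *each run reveals at most $N^{2\beta}$ variables;*
4. *simulating it once for every index takes $O(n'N^{\alpha+3\beta})$ expected steps.*

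*Items 3 and 4 remain true if Filter$_I$ is followed by one more Test with at most $\min(m,n')$ constraints and lists as in stage $I$. The cost of evaluating its rule is not included.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. By item 1, the indices accepted in independent simulations form a list with loss $\epsilon$. So lists of any constant loss are available from earlier filters. Lemma 4 and a union bound over at most $\beta^{-2}$ stages then give item 1.

Unless an estimate fails, $x$ passes stage $i$ only when its conditional probability of winning its block is at least $t$. The expectations of these probabilities sum to one in each block. Markov's inequality gives item 2.

It follows that all lists have mean length at most $CN^\beta$. A stage thus reveals at most $CL^2BN^\beta$ variables, which gives item 3.

Let $\chi_j\ge1$ bound the expected cost per index of Filter$_j$, with $\chi_j=1$ for $j\le0$. By item 2, stage $j$ costs at most
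$$C\lceil n'/B^{j-1}\rceil\min(B^j,n')\,\big(L^2B\chi_{j-1/\beta}+N^\alpha\big)\le Cn'L^2B^2\big(\chi_{j-1/\beta}+N^\alpha\big).$$
This recursion has depth at most $1/\beta$, or $1/\beta+1$ with the extra Test. The cost per index is therefore at most $(CL^2B^2)^{1/\beta+1}N^\alpha\le N^{\alpha+3\beta}$. ∎

**Proposition 2.** *Let $m=B^I\le N^{1-\delta}$ and $\alpha\ge3\delta$. Then $\mathrm{Orth}(m,\alpha)$ implies $\mathrm{Orth}(mN^\delta,\alpha+\delta^2)$.*

*Proof.* Fix $\epsilon\in(0,1/10]$. We give a trial with output in $[0,1]$ whose expectation is within an absolute constant times $\epsilon$ of the target. Averaging $\lceil L^2\rceil$ trials then suffices by Hoeffding's inequality.

**The base state.** Evaluate the deterministic constraints. Write the remaining $n'\le mN^\delta$ constraints as $\ell_z\le0$ with unit variances. Add to each an independently drawn $\mathcal N(0,N^{-2})$ number. Ties now have probability zero, and by (T1) the expected target changes by $o(1)$.

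Reveal $N^{3\delta}$ uniformly chosen $\ell_z$. Then run Spread$(r)$ with lists from Filter$_I$ of loss $\eta\le\epsilon/100$, where $\eta$ is fixed last. From now on, $g$, $a_z$ and $\mathrm{Near}=\mathrm{Near}_r$ refer to this *base state*.

Let $G$ be the CDF of $M$ in the base state, and put $s:=\epsilon/(4\sqrt L)$. Then $\mathbb E\,G(0)$ is the target up to $o(1)$, and (T1) gives
$$\mathbb E[G(0)-G(-2s)]\le\epsilon. \tag{2}$$
By Lemma 3, with probability $1-o(1)$ the base state is $(r,2\eta)$-spread and $|\mathrm{Near}(V)|\le m$ whenever $\dim V\le r$. For the error analysis, fix such a state.

**The tree.** A *node* is a triple $(c,A,u)$. Let $V(c)$ be the span of the directions revealed since the base state, and let $T$ be the complement of $\mathrm{Near}(V(c))$. The polyhedron $A$ has one constraint for each index outside $T$, and $u\ge0$ is a level. Define
$$U:=\mathbb P[A\mid c],\qquad W:=\mathbb P[A,\ M_T\le u\mid c]\le U.$$
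The root has no reveals, no constraints and $u=0$, so its $W$ is $G(0)$.

For $y\in T$, put $K_y:=A\cap\{\ell_y=M_T>u\}$. Then
$$W=U-\sum_{y\in T}\mathbb P[K_y\mid c]. \tag{3}$$

To produce generation $j$, perform $R_j$ independent simulations for each node of generation $j-1$ and each $y\in T$:

1. Run Filter$_I(y)$ on the family $T$.
2. Reveal $\ell_y$, and reject if $\ell_y\le u$.
3. Run Test with the rule $P(c'):=A\cap\{\ell_z\le\ell_y\text{ for all }z\in T\cap\mathrm{Near}(V(c'))\}$.

Each accepted run creates the child $(c',P(c'),\ell_y)$. The value $W$ of this child is exactly $\mathbb P[K_y\mid c']$.

The sets $K_y$ extend to a polyhedral partition: add $A\cap\{M_T\le u\}$, and split the complement of $A$ by its first violated constraint. By Proposition 1 and Lemma 4, for any constant $\epsilon_j$ we can ensure that the total mass of the $K_y$ lost to rejection is at most $\epsilon_j$. Let $t_j$ be the threshold of the final Test.

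Grow $D$ generations. Let $U_j$ and $W_j$ be the sums of $U$ and $W$ over generation $j$, divided by $R_1\cdots R_j$. Using $\mathrm{Orth}(m,\alpha)$, compute $\hat U_j$ within $\epsilon/D$ of $U_j$.

The trial *gives up* and outputs $0$ if generation $j$ has more than $C_j$ nodes, if a rule has more than $m$ constraints, or if $\hat U_D>2\epsilon$. Otherwise it outputs $\sum_{j<D}(-1)^j\hat U_j$, clipped to $[0,1]$. All of $D,R_j,C_j$ will be constants. Hence $\dim V(c)\le D(N^{2\beta}+1)<r$, and in our base state no rule is too large.

**Soundness.** Let $C_0=1$. Given $D$ and $C_{j-1}$, put $\epsilon_j:=\epsilon/(2DC_{j-1})$. For each parent, (3) shows that $R_j^{-1}\sum_{\text{children}}W$ has mean in $[U-W-\epsilon_j,\,U-W]$. Its variance is at most $1/R_j$, since the runs contribute independent terms in $[0,1]$ of total mean at most $R_j$.

Choose $R_j$ so that a deviation above $\epsilon_j$ has probability at most $\epsilon/(DC_{j-1})$. Then set $C_j:=2DC_{j-1}R_j/(t_j\epsilon^2)$. With probability at least $1-\epsilon$, every generation produced satisfies
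$$|W_{j-1}-U_{j-1}+W_j|\le\epsilon/D.$$
If the trial does not give up, then $0\le W_D\le U_D\le3\epsilon$. Telescoping shows that, except with probability $\epsilon+o(1)$, the trial either gives up or is within $5\epsilon$ of $G(0)$.

**Completeness.** Suppose that $G(-2s)\ge\epsilon$. We show that the trial rarely gives up.

*Claim 1. There is $u^*=C^*/\sqrt L$ with $G(u^*)\ge9/10$, where $C^*$ depends only on $\epsilon$ and $\delta$.*

Take $V$ of dimension at most $r$ from Lemma 1. Obtain $g'$ from $g$ by resampling its $V^\perp$ part, and $g''$ from $g'$ by resampling its $V$ part. Then $g$ and $g''$ are independent, and $\mathbb E(M(g)-M(g'))^2\le2C/L$.

Except with probability $4\eta+2/r$, the maximizers at $g'$ and $g''$ lie outside $\mathrm{Near}(V)$ and both projections onto $V$ have norm at most $r$. In that case $|M(g')-M(g'')|\le2/r$. Therefore
$$\epsilon\,(1-G(u^*))\le\mathbb P[M(g'')-M(g)>u^*]\le 8C/(C^*)^2+4\eta+o(1).$$
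For large $C^*$ the right side is at most $\epsilon/10$, proving the claim.

Call a node of generation $j$ *regular* if $U\ge t_j$ and $|P_{V(c)}g|\le r/2$. The root is regular, with $t_0=1$. With probability $1-o(1)$, no estimate in a final Test fails and all innovations in the tree are at most $L$ in absolute value. Then all nodes are regular.

*Claim 2. If $\eta$ is small enough in terms of $\epsilon$ and $\min_jt_j$, then every regular node satisfies*
$$H(u'):=\mathbb P[M_T\le u'\mid A,c]\ \ge\ G(u')-\epsilon/2\qquad\text{for all }u'\ge-s.$$

Since $G$ is log-concave and $G(-2s)\ge\epsilon$, it is $O(\sqrt L)$-Lipschitz on $[-3s/2,\infty)$. Thus both bounds in Lemma 3(c), at level $u'$, lie within $\eta':=2\eta+o(1)$ of $G(u')$.

Work in $V^\perp$, where $V=V(c)$, and put $E:=\{M_T\le u'\}$. Given $w\in V^\perp$ with $|w|\le w_0$, define $E^+\supseteq E$ by dropping the indices in $\mathrm{Near}(V+\mathbb Rw)$. Apply Lemma 3(c) to $V$, and also to $V+\mathbb Rw$, integrating over the coordinate along $w$. This shows that $\gamma(E)$, $\gamma(E^+)$ and $\gamma(E^+-w)$ are all within $\eta'$ of $G(u')$.

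In particular $\gamma(E^+\setminus E)\le2\eta'$. By Cauchy–Schwarz, the translate of this set by $-w$ has measure at most $e^{w_0^2/2}\sqrt{2\eta'}$. Hence
$$|\gamma(E-w)-G(u')|\le\eta'+e^{w_0^2/2}\sqrt{2\eta'}.$$
Lemma 5 now proves the claim.

The claims have three consequences for regular nodes:

- $W\ge U\epsilon/2$ always, and $W\ge0.85\,U$ if the level exceeds $u^*$.
- $1-H(u^*)\le0.15$.
- $H$ is log-concave with $H(-s)\ge\epsilon/2$, so its density on $[0,\infty)$ is at most $\log(2/\epsilon)/s$.

Put $b:=2\log(2/\epsilon)/(\epsilon s)$ and $\varphi(u):=\exp(4b(u^*-u)_+)$. On $K_y$, the level of the child equals $M_T$. So for a regular parent and any $f\ge0$,
$$\mathbb E\Big[R_j^{-1}\sum_{\text{children}}W_{\rm child}\,f(u_{\rm child})\Big]\le U\int_{(u,\infty)}f\,dH.$$
Combining this with the three consequences gives
$$\mathbb E\Big[R_j^{-1}\sum_{\text{regular children}}U_{\rm child}\,\varphi(u_{\rm child})\Big]\le U\Big(\int_u^{\max(u,u^*)}b\,\varphi+\frac{0.15}{0.85}\Big)\le\frac{U\varphi(u)}4 .$$
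Thus the regular nodes with regular ancestors contribute at most $4^{-D}e^{4bu^*}$ to $\mathbb E\,U_D$.

The factors $\sqrt L$ cancel in $bu^*$, so this product depends only on $\epsilon$ and $\delta$. We may therefore choose first $D$ with $4^{-D}e^{4bu^*}\le\epsilon^2$, then $\epsilon_j,R_j,t_j,C_j$ in order of $j$, and finally $\eta$. By Markov's inequality, $\hat U_D>2\epsilon$ has probability at most $\epsilon+o(1)$.

A regular child has $W\ge t_j\epsilon/2$, so a parent has at most $2R_j/(t_j\epsilon)$ regular children in expectation. Some cap $C_j$ is therefore exceeded with probability at most $\epsilon+o(1)$. In total, the trial gives up with probability at most $2\epsilon+o(1)$.

**Error and cost.** If instead $G(-2s)<\epsilon$, giving up causes an error of at most $\epsilon+G(0)-G(-2s)$. By (2), the overall expected error is $O(\epsilon)$.

In every base state, a trial makes at most $r^{18}+C=O(N^{54\beta})$ passes of the filter over all indices. Evaluating the rules costs $O(L^2n'\lceil n'/m\rceil)=O(n'N^\alpha)$ expected steps. All trials together take $O(n'N^{\alpha+58\beta})$ expected steps, and $58\beta\le\delta^2$. ∎

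**Proof of Proposition 3.** Plain Monte Carlo gives $\mathrm{Orth}(N^\delta,3\delta)$. Iterating Proposition 2 gives $\mathrm{Orth}(N,4\delta)$.

Let $K_x:=\{X^*=x\}$. The procedure $\mathrm{Coin}(x)$ first runs the filter with $m=N$ and loss $\epsilon/2$. If it accepts, apply one more round to $K_x$, using lists of loss $\eta$, and call the transcript $c$. Estimate $q:=\mathbb P[K_x\mid c]$ to within $\eta$, and return $c$ with the estimated probability, clipped to $[0,1]$.

Rejections contribute at most $\epsilon/2$ to (1). Consider an accepted run, and let $G$ be the conditional CDF, given $c$, of the largest constraint as standardized in the last round. With probability $1-o(1)$, the state is $(r_0,2\eta)$-spread.

Suppose so, and suppose $q>0$, so that $q=G(0)$. For any unit vector $e$, the variable $\mathbb P[K_x\mid c,\langle e,g\rangle]$ has mean $q$. The upper bound of Lemma 3(c) gives
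$$\mathbb E\big|\mathbb P[K_x\mid c,\langle e,g\rangle]-q\big|\le2\big(G(2/r_0)-G(0)+2\eta+2/r_0\big).$$
This bounds $\|\mathbb P[K_x,\ell(F)\in\cdot\mid c]-q\,\mathbb P[\ell(F)\in\cdot\mid c]\|_1$ for all $\ell$ at once. If $q=0$, that norm is zero. By (T1), $\mathbb E[G(2/r_0)-G(0)]=o(1)$.

The acceptance probabilities sum to at most a constant $C$ that does not depend on $\eta$. So the left side of (1) is at most $\epsilon/2+C(5\eta+o(1))\le\epsilon$ for small $\eta$.

It remains to convert steps into time. The recursion has constant depth, so every variable it uses is an affine combination of $O(1)$ entries of $F$. At most $O(N^{3\delta})$ variables are conditioned on at any moment. A step therefore takes $O(N^{9\delta})$ time by Gaussian elimination. The total is $O(nN^{14\delta})$, and we rescale $\delta$. ∎

**Proof of Proposition 4.** Use coins with a small constant error $\eta$ and exponent $\delta/2$. Let $\tilde p_x$ be the success probability of $\mathrm{Coin}(x)$ and $\tau_x$ its expected time. Put $\tau:=\sum_x\tau_x$ and $\bar p:=\tilde p/\|\tilde p\|_1$. Taking $\ell=0$ in (1) gives $\|\tilde p-p\|_1\le\eta$.

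Tossing uniformly chosen coins until one succeeds yields $x\sim\bar p$ in expected time $O(\tau)$. Continuing to toss *that* coin until $R$ further successes costs, by Wald's identity,
$$\sum_x\bar p_x\,R\tau_x/\tilde p_x=O(R\tau). \tag{4}$$

(a) Exclude those $x$ with $|\tilde p_x-p_x|>\epsilon p_x/3$ or $\tau_x>2\tau p_x/\epsilon$. Their total PoM is at most $3\eta/\epsilon+\epsilon/2\le\epsilon$. For any other $x$, toss its coin until $R$ successes, and return $R$ divided by the number of tosses. A constant $R$ suffices by Chebyshev's inequality. The expected time is $R\tau_x/\tilde p_x=O(\tau)$.

(b) Draw $x\sim\bar p$ and count the failures $Q$ before its next success. Following Montgomery-Smith and Schürmann (2014), we use
$$\mathbb E\Big[\sum_{j\le Q}\tfrac1j\,\Big|\,x\Big]=\sum_{j\ge1}\frac{(1-\tilde p_x)^j}{j}=\log\frac1{\tilde p_x}.$$
The mean of this statistic is $H[\bar p]-\log\|\tilde p\|_1=H[p]\pm O(\eta\log n+1)$. Since $\mathbb E\,Q\le2n$, its second moment is $O(\log^2n)$. Averaging constantly many copies suffices for large $n$. Bounded $n$ is handled by direct sampling.

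(c) If $\Sigma_{zz}=0$, the score is zero. Otherwise, let $[Y_z]$ record the interval containing the standardized $Y_z$, in a fixed finite partition of $\mathbb R$. Since $X^*\to F_z\to Y_z$ is a Markov chain,
$$0\le I(X^*;Y_z)-I(X^*;[Y_z])\le I(F_z;Y_z)-I(F_z;[Y_z]).$$
The right side is a continuous function of the correlation of $F_z$ and $Y_z$, which lies in $[0,(1+\nu)^{-1/2}]$. It decreases to zero along refining partitions that generate the Borel sets. By Dini's theorem, one partition makes it at most $\epsilon/4$ for all $z$.

The entropy of $[Y_z]$ is known, so it remains to estimate its conditional entropy given $X^*$. Draw $x\sim\bar p$, collect $R$ successful transcripts $c_1,\dots,c_R$ of its coin, and compute for every $z$
$$\hat\pi_z:=\frac1R\sum_{i=1}^R\mathbb P\big[[Y_z]\in\cdot\mid c_i\big].$$
By (1) and a variance bound, the expected $\ell_1$ distance from $\hat\pi_z$ to the law of $[Y_z]$ given $X^*=x$ is $O(\eta+R^{-1/2})$, uniformly in $z$.

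Entropy is bounded and uniformly continuous on a fixed simplex. So for suitable constants $\eta$ and $R$, the mean of $H[\hat\pi_z]$ is within $\epsilon/4$ of the conditional entropy. Average $O(\log n)$ repetitions, and apply Hoeffding's inequality with a union bound over $z$. By (4), the expected time is $O(n^{1+\delta})$. ∎

**Proof of Proposition 5.** (a) With $O(k\log n)$ draws from $\bar p$, Hoeffding's inequality controls the recall of all $k$-sets at once. Return the $k$ most frequent actions. The empirical law of $R$ draws has expected TV error at most $\sqrt{n/R}$, so $O(n)$ draws estimate the full vector.

(b) Label the actions independently. An action is *single* with probability $k/n$, and otherwise joins one of $k$ clusters uniformly. Distinct members of a cluster have correlation $\varrho<1$, and all other pairs are independent. It suffices to treat deterministic algorithms on this random instance.

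As $\varrho\to1$, each single and each nonempty cluster wins with probability tending to $1/w$, where $w$ is their total number. Members of a cluster share its probability equally. There are finitely many labelings, so the convergence is uniform.

With probability at least $0.97$, the number of singles lies in $[0.8k,1.2k]$ (Chebyshev), and at most $k/100$ clusters have fewer than $500$ members (Chernoff and Markov). Then $1.79k\le w\le2.2k$. In the limit, the optimal recall exceeds $0.36$. A $k$-set containing at most $k/4$ singles has recall at most
$$\frac{k/4+k/100+k/500}{1.79k}<0.15.$$
Fix $\varrho$ close enough to $1$ that the gap exceeds $1/5$.

We give the algorithm extra information. The label of an action is *exposed* once it has occurred in $\lceil k/100\rceil$ off-diagonal queries, or in a query answered $\varrho$. Exposures of the second kind are never singles. With $Q$ queries, there are at most $200Q/k$ exposures of the first kind.

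Take an action that has not yet been exposed, and condition on the history and on all other labels. Its label follows the prior conditioned to avoid at most $k/50$ clusters. So it is single with probability at most $1.03k/n$.

Apply this bound to each exposure of the first kind and to each unexposed member of the output. For $Q\le nk/10^4$, the expected number of singles in the output is at most
$$\frac{1.03k}{n}\Big(\frac{200Q}{k}+k\Big)\le0.022k.$$
This number exceeds $k/4$ with probability below $0.09$, which proves the recall bound.

An estimate within TV distance $1/10$ yields a $k$-set within $1/5$ of optimal. Taking $k=\lfloor n/1000\rfloor$ proves the last claim. ∎

### B.3 Lemmas

**Lemma 1 (Conditional superconcentration).** *Fix $\zeta\in(0,1]$. Let $M$ be the maximum of at most $2N$ variables with $|a_z|\le1$. There is a subspace $V$ with $\dim V\le N^\zeta$ and $\mathbb E\,\mathrm{Var}[M\mid P_Vg]\le C_\zeta/L$.*

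*Proof.* Let $V$ be spanned by the top $N^\zeta$ eigenvectors of $\mathbb E\,a_Za_Z^\top$, which has trace at most one. The gradient of $M$ along $V^\perp$ is $b:=P_{V^\perp}a_Z$, and $\|\mathbb E\,bb^\top\|\le N^{-\zeta}$.

Put $\pi_z:=\mathbb P[Z=z]$. Each coordinate of $b$ lies in the span of the orthonormal functions $e_z:=\mathbf 1_{Z=z}/\sqrt{\pi_z}$, taken over $\pi_z>0$. Since $\mathcal U_\varrho$ is positive semidefinite, (T4) gives
$$\mathbb E\langle b,\mathcal U_\varrho b\rangle\le N^{-\zeta}\sum_z\langle e_z,\mathcal U_\varrho e_z\rangle\le N^{-\zeta}\sum_z\pi_z^{\frac{1-\varrho}{1+\varrho}}\le N^{-\zeta}(2N)^{2\varrho}.$$

Expand $M$ in orthonormal Hermite polynomials adapted to $V\oplus V^\perp$, with coefficients $\hat M_\kappa$. Let $\kappa_\perp$ be the $V^\perp$ part of the multi-index. The left side above equals $\sum_\kappa|\kappa_\perp|\varrho^{|\kappa|-1}\hat M_\kappa^2$. Also $\sum_\kappa|\kappa|\hat M_\kappa^2=\mathbb E|\nabla M|^2\le1$. Splitting at degree $j$,
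$$\mathbb E\,\mathrm{Var}[M\mid P_Vg]=\sum_{\kappa_\perp\ne0}\hat M_\kappa^2\le\frac1j+\varrho^{-j}N^{-\zeta}(2N)^{2\varrho}.$$
Take $\varrho=\zeta/8$ and $j=\zeta L/(4\log(1/\varrho))$. The second term is then $O(N^{-\zeta/2})$. ∎

**Setting for Lemmas 2 and 4.** Let $(K_x)$ partition the space, up to null sets, into at most $2N$ polyhedra with at most $2N$ constraints each. Let $X$ index the cell containing $g$. Assign a probe to each $x$, and run the probe of $X$ on $g$. We call the resulting law *planted*.

Write $q(c):=\mathbb P[K_x\mid c]$, evaluated at $x=X$. By Bayes' rule, given $X$ and $c$, the planted law of a continuation $c'$ has density $q(c')/q(c)$ relative to its simulated law. The expected KL divergence between the two laws is thus $\mathbb E\log q(c')-\mathbb E\log q(c)$. Over consecutive parts of a probe, these terms telescope:
$$\sum_{\text{parts}}\mathbb E\,\mathrm{KL}(\text{planted}\,\|\,\text{simulated})\le H[X]\le2L. \tag{5}$$
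By Pinsker's inequality, for a uniformly chosen one of $\lceil L^2\rceil$ consecutive parts, the two laws have expected TV distance $o(1)$.

**Lemma 2 (Winners have short certificates).** *For every $\epsilon>0$ there is $q_0>0$, depending only on $\epsilon$ and $\delta$, with the following property. With planted probability at least $1-\epsilon$, the final state $c$ admits a subspace $V$ and a point $v\in V$ such that*
$$\dim V\le r_0,\qquad|v|\le r_0,\qquad\mathbb P[K_x\mid c,\,P_Vg=v]\ge q_0\quad\text{at }x=X.$$

*Proof.* We extend the probes in two phases, for the analysis only. All expectations are planted.

By (T3), an innovation $\xi$ has variance at most one given $X$ and the past. Its squared conditional mean is at most twice the KL divergence of that reveal. So (5) gives
$$\mathbb E\sum_i(\xi_i^2-1)\le4L. \tag{6}$$
This holds both for the sum over all reveals so far and for the sum over the added reveals alone.

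*Phase 1.* Let $r_1:=\sqrt{r_0}$. While some constraint of $K_x$ has conditional probability at least $1/r_1$ of being violated, reveal it. Under the planted law it is never violated, so each such reveal has KL divergence at least $1/r_1$. By (5), there are at most $2r_1L$ reveals in expectation.

If only deterministic constraints remain, then $q=1$. Otherwise, in the unrevealed space of dimension $d'$, the cell is
$$K'=\{g':\langle a_z,g'\rangle\le\kappa_z\text{ for all }z\},\qquad|a_z|=1,\quad\kappa_z\ge\kappa_0:=\Phi^{-1}(1-1/r_1)\ge\sqrt L/C.$$
Put $M:=\max_z(\langle a_z,g'\rangle-\kappa_z)$. Let $h$ be the right derivative at $0$ of $u\mapsto\log\mathbb P[M\le u\mid\text{transcript}]$, with $h=0$ if no constraint remains. Since $\{M\le\lambda\kappa_0\}\subseteq(1+\lambda)K'$ for $\lambda>0$,
$$\kappa_0h\le\frac{d}{d\lambda}\Big|_{\lambda=0}\log\gamma((1+\lambda)K')=d'-\mathbb E\big[|g'|^2\,\big|\,K'\big].$$
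Under the planted law, $g$ is still standard Gaussian, and $|g|^2=\sum_i\xi_i^2+|g'|^2$. The right side therefore has expectation $\mathbb E\sum_i(\xi_i^2-1)\le4L$. Hence $\mathbb E\,h\le C\sqrt L$.

*Phase 2.* Keep $M$ fixed. Repeatedly reveal the subspace of dimension at most $r_1$ that Lemma 1 provides for the current state. The number of repetitions is uniform on $\{1,\dots,\lceil L^2\rceil\}$.

Further reveals do not increase the planted expectation of $\mathbb P[0<M\le u\mid c]/q(c)$, because the planted density is $q(c')/q(c)$. Dividing by $u$ and applying Fatou's lemma shows that $\mathbb E\,h\le C\sqrt L$ still holds.

The last repetition is within expected TV distance $o(1)$ of its simulated law, so Lemma 1 applies to it. By (6), the added subspace $V$ and $v=P_Vg$ satisfy $\mathbb E[\dim V+|v|^2]=O(r_1L^2)$. Markov's inequality now shows that, with probability at least $1-\epsilon$,
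$$\dim V\le r_0,\qquad|v|\le r_0,\qquad h\le C\sqrt L,\qquad\sigma^2:=\mathrm{Var}[M\mid\text{transcript}]\le C/L.$$

In such a state, write $q=\Phi(-\theta)$ and suppose $\theta\ge1$. By (T2), $\psi(u):=\Phi^{-1}(\mathbb P[M\le u])$ is concave. Put $u_1:=\max(0,\mathbb EM-2\sigma)$. Chebyshev's inequality gives $\psi(u_1)\le-1/2$ and $\psi(u_1+4\sigma)\ge1/2$. Hence $\psi'(0^+)\ge1/(4\sigma)$, and
$$h=\psi'(0^+)\frac{\Phi'(\theta)}{\Phi(-\theta)}\ge\frac{\theta}{4\sigma}.$$
Thus $\theta\le4\sigma h$ is bounded by a constant, which bounds $q$ from below. ∎

**Lemma 3 (Spreading).** *Let $\rho\in\{r_0,r\}$, and consider $n'$ variables with $|a_z|\le1$.*

*(a) With lists of loss $\eta$, the simulated Spread$(\rho)$ ends in a $(\rho,2\eta)$-spread state with probability $1-o(1)$.*

*(b) After $N^{3\delta}$ uniformly chosen variables are revealed, with probability $1-o(1)$ every later state satisfies $|\mathrm{Near}_r(V)|\le n'N^{-\delta}$ whenever $\dim V\le r$.*

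*(c) In a $(\rho,2\eta)$-spread state, let $G$ be the CDF of $M$. Let $\dim V\le\rho$, let $v\in V$ with $|v|\le\rho$, and let $T$ be the complement of $\mathrm{Near}_\rho(V)$. Then*
$$G(u-2/\rho)-1/\rho\le\mathbb P[M_T\le u\mid P_Vg=v]\le G(u+2/\rho)+2\eta+1/\rho.$$

*Proof.* (a) In the current state, let $\pi$ be the law of $Z$ and let $a_z$ be the residual vectors. Put $\pi'_z:=\min(\pi_z,q_z)$ and $\Gamma:=\sum_z\pi'_za_za_z^\top$. Consider the potential $\sum_z\pi_z|a_z|^2\in[0,1]$.

The law $\pi$ is a martingale, and the new residual vectors depend only on which variables are revealed. Revealing a list therefore lowers the expected potential by at least the maximum, over $x$ in the list, of $f(x):=\sum_z\pi_z\langle a_z,a_x\rangle^2$.

The list meets any set $S$ with probability at least $1-e^{-\pi'(S)}\ge\pi'(S)/2$. So the expected maximum is at least $\frac12\sum_x\pi'_xf(x)\ge\frac12\|\Gamma\|_F^2$. Ignored lists reduce this by at most $e^{-L^2/3}$.

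At the random stopping time, it follows that $\mathbb E\|\Gamma\|_F^2\le3\rho^{-18}$. With probability $1-o(1)$ we then have $\|\Gamma\|\le\rho^{-6}$, and so
$$\pi'(\mathrm{Near}_\rho(V))\le\rho^4\operatorname{tr}(P_V\Gamma)\le1/\rho.$$
The remaining mass $\sum_z(\pi_z-\pi'_z)$ is at most $\eta$.

(b) Let $\Gamma:=\frac1{n'}\sum_za_za_z^\top$. A uniform reveal lowers $\operatorname{tr}\Gamma$ by at least $\|\Gamma\|_F^2$ in expectation, and no reveal increases $\|\Gamma\|_F$. Hence $\mathbb E\|\Gamma\|_F^2\le N^{-3\delta}$ at the end. With probability $1-o(1)$ we have $\|\Gamma\|\le N^{-5\delta/4}$. Then $|\mathrm{Near}_r(V)|/n'\le r^5N^{-5\delta/4}\le N^{-\delta}$.

(c) Couple $g$ with $v+P_{V^\perp}g$. The two values of $M_T$ differ by at most $2/\rho$ unless $|P_Vg|>\rho$, which has probability at most $1/\rho$. Also $M_T(g)\le M(g)$, with equality except with probability $2\eta$. ∎

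**Lemma 4 (Winners pass).** *In the planted setting, follow the probe of each $x$ by Test$(P_x)$, where $P_x(c)\supseteq K_x$ has at most $2N$ constraints. For every $\epsilon>0$ there are $t,\eta>0$, depending only on $\epsilon$ and $\delta$, such that with threshold $t$ and lists of loss $\eta$, the test of $X$ fails with probability at most $\epsilon$.*

*Proof.* Imagine one additional round, numbered $J+1$. Apply Lemma 2 with error $\epsilon/4$ to the state after it, and put $t:=q_0/100$ and $\eta:=q_0/10$.

Let $c$ be the transcript after $J$ rounds. Call it *bad* if $\mathbb P[P_x(c)\mid c]<2t$. Unless the estimate fails, the test passes whenever $c$ is not bad. Under the planted law, all deterministic constraints of $P_x(c)$ hold. For bad $c$, (T1) shows that the largest standardized constraint satisfies $\mathbb P[M\le2/r_0\mid c]\le3t$.

Now simulate round $J+1$. By Markov's inequality and Lemma 3(a), with probability at least $1/2$ the new state is $(r_0,2\eta)$-spread and has $G(2/r_0)\le12t$. Since $K_x\subseteq\{M\le0\}$, Lemma 3(c) then bounds the probability of $K_x$ in every section allowed by Lemma 2 by
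$$12t+2\eta+1/r_0<q_0.$$
Such a state has no certificate.

By (5), the planted and simulated laws of round $J+1$ have expected TV distance $o(1)$. Therefore $\frac12\mathbb P[\text{bad}]-o(1)\le\epsilon/4$, which proves the lemma. ∎

**Lemma 5 (Positive correlation).** *For all $t,\epsilon>0$ there are $w_0,\theta>0$, independent of the dimension, with the following property. Let $A$ and $E$ be convex with $\gamma(A)\ge t$. Suppose that some $b\ge\epsilon$ satisfies $|\gamma(E-w)-b|\le\theta$ for all $|w|\le w_0$. Then $\gamma(E\mid A)\ge b-\epsilon/2$.*

*Proof.* Let $Y\sim\gamma(\cdot\mid A)$ and $\bar y:=\mathbb EY$. Then $|\bar y|\le\sqrt{2\log(1/t)}$, and the density of $Y-\bar y$ relative to $\gamma$ is log-concave and centered.

Take $w_0:=1+\sqrt{2\log(1/t)}$ and $\theta\le\epsilon/10$. Define the convex function
$$\Psi(w):=\int_{E-\bar y}e^{\langle w,x\rangle}\,d\gamma(x)=e^{|w|^2/2}\,\gamma(E-\bar y-w).$$
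On the unit sphere, $\Psi\ge e^{1/2}(b-\theta)>b+\theta\ge\Psi(0)$. So $\Psi$ has a minimizer $w$ inside the unit ball, and it satisfies $e^{|w|^2/2}\le(b+\theta)/(b-\theta)$.

Since $\nabla\Psi(w)=0$, the log-concave function $\mathbf 1_{E-\bar y}\,e^{\langle w,\cdot\rangle}$ is centered. By (T5),
$$\mathbb E\big[\mathbf 1_E(Y)\,e^{\langle w,Y-\bar y\rangle}\big]\ge\Psi(w)\ge b-\theta.$$
The left side differs from $\gamma(E\mid A)$ by at most $t^{-1}\,\mathbb E|e^{\langle w,g-\bar y\rangle}-1|$. As $\theta\to0$ we have $|w|\to0$, so this difference tends to zero uniformly in the dimension. A sufficiently small $\theta$ completes the proof. ∎
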